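# Optimality of the Generalized Kolmogorov–Smirnov Test in Incomplete Models with a Margin and Unrestricted Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete model specifies the law of latent variables and a many-to-many mapping that links them to outcomes. We determine the power available to tests that control size under every selection among the predicted outcomes, including selection that is dependent across observations. We assume a margin condition: roughly, all but finitely many of the model's inequalities can be made slack at once by a fixed amount. The smallest total variation distance from the model at which all i.i.d. alternatives can be detected is then given, at every sample size, by the expected supremum of an explicit empirical process plus a parametric term, up to a factor that depends only on the margin. The Kolmogorov–Smirnov test over all sets of outcomes, with its least favourable critical value, attains this distance. No smoothness, dimension or entropy condition is used, and no logarithmic factor is lost.

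*JEL Classification: C12, C14, C57, C61*

## Introduction

Games with several equilibria, choices from unobserved menus and censored measurements all lead to models that predict a set of outcomes. In the formulation of Jovanovic (1989), a latent variable $U$ has a known law $\nu$, and is tied to the outcome $Y$ only by a restriction $U\in\Gamma(Y)$. Galichon and Henry (2009) used mass transportation to show that a law $P$ is compatible with such a model exactly when $P(A)\le\nu(\Gamma(A))$ for all sets $A$. The largest empirical violation of these inequalities is a generalized Kolmogorov–Smirnov statistic. To obtain a limit distribution, they restricted it to rectangles and their complements, and so gave up power against violations on other sets.

Later work has produced tests that remain valid however outcomes are selected from the predicted sets (Epstein, Kaido and Seo, 2016; Kaido and Zhang, 2019; Li and Henry, 2026). It has left open how small a departure from a general model such tests can detect, and whether the statistic delivered by duality is the right one. There are two reasons for doubt. In a complete model with many outcomes, this statistic is polynomially worse than the best test. Moreover, a critical value that covers every selection looks very wasteful.

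We answer both questions for every model that satisfies a margin condition, in effect a Slater condition on its inequalities. Let $\nu_n$ be the empirical law of $n$ draws from $\nu$, and put
$$R_n=\mathbb E\sup_A\,[\nu_n(\Gamma(A))-\nu(\Gamma(A))].$$
At level $\alpha\le1/4$ and power $1-\beta\ge3/4$, the Kolmogorov–Smirnov test detects every i.i.d. alternative whose distance from the model exceeds
$$r_n=\min\Big\{1,\;R_n+\sqrt{\log(1/(\alpha\beta))/n}\Big\}.$$
Our main result is that, if the margin is $\kappa$, no test valid under unrestricted selection detects all alternatives at distance $c\kappa^4r_n$, where $c>0$ is universal. This holds model by model and for every $n$. Under these conditions, neither a choice of inequalities, nor a weighting, nor a data-driven critical value can improve the worst-case rate.

The proof has two new parts. The first builds incompatible laws from the sampling fluctuations of the latent variables, and shows that selection can imitate an entire sample from them. The second is a growth inequality for empirical processes indexed by any class of sets closed under unions. The images $\Gamma(A)$ always form such a class, which is why no entropy assumption appears.

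Section 1 sets out the model, the margin condition and the test, and then discusses earlier work. Section 2 states the optimality theorem, explains the lower bound, and computes rates in an example with continuous outcomes. Proofs follow the conclusion.

## 1 Incomplete structures and their tests

### 1.1 The setting

Outcomes and latent variables take values in Polish spaces $\mathcal Y$ and $\mathcal U$. A *structure* consists of a probability $\nu$ on $\mathcal U$ and a correspondence $\Gamma:\mathcal Y\rightrightarrows\mathcal U$ with closed graph and non-empty values. We write $\Gamma(A)=\bigcup_{y\in A}\Gamma(y)$ and assume $\Gamma(\mathcal Y)=\mathcal U$, so that every latent value admits an outcome. Parameters are suppressed unless they are needed.

**Pilot Example 1.** Jobs $Y$ and skills $U$ lie in $[0,1]^d$, and skills are uniformly distributed. A job requires skills in $\Gamma(y)=\{u:\|u-y\|\le s\}$, where $0<s\le1/4$ and the norm is either the maximum norm or the Euclidean norm. This is a multivariate version of the simulation design in Galichon and Henry (2009).

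**Pilot Example 2.** Start from any structure, complete or not. Allow non-response, by adding an outcome $*$ that is compatible with every latent value. Allow gross errors, as in Horowitz and Manski (1995), by adding a latent state of probability $\delta\in(0,1)$ in which any outcome may be recorded.

### 1.2 Compatibility and the margin

A law $P$ on $\mathcal Y$ is *compatible* with the structure if some pair $(Y,U)$ with marginals $P$ and $\nu$ satisfies $U\in\Gamma(Y)$ almost surely. Define
$$D(P)=\sup_{A\text{ Borel}}[P(A)-\nu(\Gamma(A))].$$

**Proposition 1** (Strassen, 1965; Artstein, 1983; Galichon and Henry, 2009). *The law $P$ is compatible if and only if $D(P)=0$. More generally, $D(P)$ is the minimum of $\Pr(U\notin\Gamma(Y))$ over couplings of $P$ and $\nu$.*

It follows that $D(P)$ is the total variation distance from $P$ to the set of compatible laws.

**Definition 1.** A Borel set $V\subseteq\mathcal U$ has *margin* $\kappa$ if $\nu(V)\ge\kappa$ and there is a compatible law $P_0$ such that
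$$\nu(\Gamma(A))-P_0(A)\ge\kappa$$
for every Borel $A$ with $\Gamma(A)\cap V\ne\varnothing$ and $\nu(V\setminus\Gamma(A))>0$.

**Assumption 1** (margin condition). For some $\kappa\in(0,1/2]$:

1. $\mathcal U$ can be partitioned into sets with margin $\kappa$;
2. some finite $A$ satisfies $\kappa\le\nu(\Gamma(A))\le1-\kappa$.

Part 2 says that the model restricts something. With the trivial partition, part 1 says that one compatible law satisfies all non-trivial inequalities with slack $\kappa$. Finer partitions leave room for finitely many equalities, such as those that arise in entry games. The assumption places no bound on the number or the complexity of the inequalities.

**Pilot Example 1 continued.** Take $V=\mathcal U$ and $P_0=\nu$. If $A\ne\varnothing$ and $\Gamma(A)\ne\mathcal U$, then some point of the cube is at distance exactly $s/2$ from $A$, by connectedness. The part of the cube at distance less than $s/2$ from that point lies in $\Gamma(A)\setminus A$. Since $A\subseteq\Gamma(A)$, part 1 holds with $\kappa$ depending only on $d$ and $s$. Part 2 holds with $A=\{0\}$.

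**Pilot Example 2 continued.** Take $P_0$ to be the point mass at $*$. A set containing $*$ has the whole latent space as its image, and every other non-empty set has slack at least $\delta$. Suppose that in the original structure some outcome has an image of probability $p<1$. Then Assumption 1 holds with $\kappa=\min\{\delta,(1-\delta)(1-p)\}$, whatever the size of that structure.

### 1.3 Tests and confidence regions

**Definition 2.** The null hypothesis $\mathbb H_0$ consists of all laws of $(Y_1,\dots,Y_n)$ for which there exist i.i.d. variables $U_1,\dots,U_n$ with law $\nu$ such that $U_i\in\Gamma(Y_i)$ almost surely for all $i$. A possibly randomized test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under each of these laws.

This is the null hypothesis of Epstein, Kaido and Seo (2016) and Li and Henry (2026). It contains every i.i.d. sample from a compatible law. It also lets the selection of $Y_i$ depend on the shocks of other observations, which the model does not rule out.

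We measure power against i.i.d. alternatives only. The *minimax separation* $\rho_n$ is the infimum of those $\varepsilon>0$ for which some level $\alpha$ test has power at least $1-\beta$ against every $P$ with $D(P)\ge\varepsilon$.

Let $\mathcal I$ be the class of images $\Gamma(A)$ of finite sets $A$, including $\varnothing$. For a probability $\mu$ on $\mathcal U$, put
$$W_\mu(x_1,\dots,x_m)=\sup_{B\in\mathcal I}\sum_{i=1}^m\big(1_B(x_i)-\mu(B)\big),\qquad S_\mu(m)=\mathbb E\,W_\mu(X_1,\dots,X_m),$$
where the $X_i$ are i.i.d. with law $\mu$. Allowing Borel sets $A$ does not change $W_\mu$, because finitely many points of $A$ already cover the same $x_i$. Hence $R_n=S_\nu(n)/n$.

**Table 1. The test**

| Step | Operation |
|---|---|
| 1 | Compute $T_n=\sqrt n\,D(P_n)$, where $P_n$ is the empirical law of the outcomes. |
| 2 | Let $c_n^\alpha$ be the $1-\alpha$ quantile of $W_\nu(U_1,\dots,U_n)/\sqrt n$, for i.i.d. $U_i$ with law $\nu$. |
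| 3 | Reject if $T_n>c_n^\alpha$. In a parametric model, retain the values of $\theta$ that are not rejected. |

The critical value depends only on the structure, $n$ and $\alpha$. It is the least favourable one, since a selection that favours a nearly maximizing set brings $T_n$ arbitrarily close to $W_\nu/\sqrt n$.

### 1.4 Related literature

The test is not new. Generalized Kolmogorov–Smirnov tests go back to Jovanovic (1989), and critical values based on the latent variables appear in Henry, Méango and Queyranne (2015) and Li and Henry (2026). Our contribution is the lower bound.

The closest results on power are the following. Li and Henry (2026) prove consistency of an optimal transport test. They also prove that, under infinite exchangeability, it consistently rejects whatever any valid test consistently rejects. These results give no rate. Kaido and Zhang (2019) obtain exact minimax tests of one parameter value against another when outcomes are finite. Their alternative is a convex set that admits a least favourable pair, whereas ours surrounds the null. Bugni, Canay and Kim (2026) prove validity and power guarantees for permutation tests of compatibility. Armstrong (2014) and Chetverikov (2018) obtain rates for conditional moment inequalities over smoothness classes. To our knowledge, no earlier result gives the minimax separation for a general class of structures.

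Testing a large null can be nearly as hard as estimation. This is known for shape restrictions (Juditsky and Nemirovski, 2002) and for tolerant testing (Valiant and Valiant, 2011; Canonne, Jain, Kamath and Li, 2022; Kania, Manole, Wasserman and Balakrishnan, 2025). Those results concern particular nulls, and their lower bounds fall short of the plug-in rate by logarithmic factors. Blanc and Valiant (2025) show that adversaries who see the sample and adversaries who do not are equivalent up to polynomial changes in sample size.

Our proofs borrow three devices. Laws supported on a random sample are a familiar source of lower bounds (see Niles-Weed and Rigollet, 2022). Splitting an empirical process into a net and a local remainder follows Giné and Zinn (1984). Lemma 1 uses Lindeberg's method with a smooth maximum, as in Chatterjee (2006). Comparisons of this type also follow from the theory in Talagrand (2014), and we claim no novelty for that lemma.

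## 2 Optimality of the test

### 2.1 The minimax separation

**Theorem 1.** *Let $n\ge1$ and $\alpha,\beta\in(0,1/4]$, and put $r_n=\min\{1,R_n+\sqrt{\log(1/(\alpha\beta))/n}\}$.*

*(a) For every structure, the test of Table 1 has level $\alpha$. Its power is at least $1-\beta$ against every $P$ with $D(P)>r_n$.*

*(b) There is a universal constant $c>0$ such that, under Assumption 1, every level $\alpha$ test has power less than $1-\beta$ against some $P$ with $D(P)\ge c\kappa^4r_n$.*

*In particular, under Assumption 1,*
$$c\kappa^4\,r_n\le\rho_n\le r_n .$$

Fix $\alpha$, $\beta$ and a structure that satisfies Assumption 1. Then $\rho_n\to0$ if and only if $R_n\to0$, and $\rho_n=O(n^{-1/2})$ if and only if $\sqrt n\,R_n$ is bounded. So the size of the class of images, which led Galichon and Henry (2009) to use rectangles, limits every test of $\mathbb H_0$.

The theorem carries over to a parametric family $(\Gamma_\theta,\nu_\theta)$. Write $D_\theta$ and $r_n(\theta)$ for the corresponding quantities, and $\Theta_I(P)=\{\theta:D_\theta(P)=0\}$ for the identified set.

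**Corollary 1.** *Let $\alpha,\beta\le1/4$, and let the structure at $\theta$ satisfy Assumption 1. Consider any confidence region that covers $\theta$ with probability at least $1-\alpha$ under the null hypothesis of Definition 2 at $\theta$. There is a law $P$ with $D_\theta(P)\ge c\kappa^4r_n(\theta)$ under which the region contains $\theta$ with probability greater than $\beta$. If, for all $\theta'$ and $A$,*
$$\nu_{\theta'}(\Gamma_{\theta'}(A))-\nu_\theta(\Gamma_\theta(A))\le\Lambda\|\theta'-\theta\|,\tag{1}$$
*then every point of $\Theta_I(P)$ is at distance at least $c\kappa^4r_n(\theta)/\Lambda$ from $\theta$.*

### 2.2 Alternatives that selection can imitate

The lower bound rests on the next two theorems. The first needs a margin on one region only, so it also applies to structures that fail Assumption 1 elsewhere. The constant $C_0$ is that of Theorem 3.

**Theorem 2.** *Let $V$ have margin $\kappa$, and put $\mu=\nu(\cdot\mid V)$ and $t=(\kappa/(64C_0))^3$. Suppose that $S_\mu(n)\ge64C_0\sqrt n/\kappa$. Then there is a random law $P$ such that:*

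*(i) $D(P)\ge tS_\mu(n)/(10n)$ with probability at least $7/8$;*

*(ii) the mixture $\mathbb E[P^{\otimes n}]$ is within total variation distance $1/8$ of a law in $\mathbb H_0$.*

The construction moves a mass $t$ of the latent distribution onto $n$ random points. It then selects outcomes so as to exploit the set on which these points are most in excess. The resulting violation is of order $tS_\mu(n)/n$.

A sample of size $n$ visits only about $tn$ of the points. A first visit is a genuine draw from $\mu$, so only repeated visits conflict with the model. We pool their outcomes with those of the unperturbed part of the law, and use Proposition 1 to give them fresh latent values. This requires slack of order $tS_\mu(tn)/n$, which the margin supplies. The construction succeeds if this slack is much smaller than the violation, that is, if $S_\mu(tn)$ is much smaller than $S_\mu(n)$.

**Theorem 3.** *There is a universal constant $C_0\ge1$ such that, for every structure, every probability $\mu$ on $\mathcal U$ and all integers $0\le m\le n$ with $n\geq 1$,*
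$$S_\mu(m)\le C_0\big[(m/n)^{1/3}S_\mu(n)+1\big].$$

Apart from measurability, the proof uses only that $\mathcal I$ contains $\varnothing$ and is closed under finite unions. Closure cannot be dropped. For the class of sets with at most $k$ points and an atomless $\mu$, the expected supremum is $\min(m,k)$.

**Remark 1** (the margin is needed). Let $\Gamma$ be the identity on $k$ equally likely points, and let $n=k$. Then $R_n$ is bounded away from zero, whereas $\rho_n=O(k^{-1/4})$ for fixed $\alpha,\beta$ (Paninski, 2008; Valiant and Valiant, 2017). This model is complete, and it satisfies Assumption 1 only with $\kappa\le1/k$. The factor in Theorem 1(b) must therefore depend polynomially on $\kappa$. We do not claim that the exponent 4 is optimal.

**Remark 2** (unrestricted selection is needed). Apply Pilot Example 2 with $\delta=1/2$ to the preceding model, so that $\kappa=1/4$ for $k\ge2$. If $n\le k/2$, the latent sample is covered by an image of probability at most $3/4$. Hence $R_n\ge1/4$, and $\rho_n$ is bounded away from zero. On the other hand,
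$$D(P)=\Big(\sum_{i=1}^k\big(P\{i\}-\tfrac1{2k}\big)^+-\tfrac12\Big)^+$$
is a Lipschitz function of $P\{*\}$ and of the $L^1$ distance from $P$ to a known law. It can therefore be estimated consistently from $k/\sqrt{\log k}$ i.i.d. observations (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). So Theorem 1(b) is false for tests that need only be valid under i.i.d. selection, which is the setting of Galichon and Henry (2009).

### 2.3 Rates with continuous outcomes

Theorem 1 reduces a minimax problem to the evaluation of $R_n$, for which classical tools are available.

**Theorem 4.** *In Pilot Example 1, fix $d$, $s$ and $\alpha,\beta\le1/4$. As $n\to\infty$, the minimax separation $\rho_n$ has the following exact orders.*

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Maximum norm | $n^{-1/2}$ | $n^{-1/2}(\log n)^{3/4}$ | $n^{-1/3}$ | $n^{-1/d}$ |
| Euclidean norm | $n^{-1/2}$ | $n^{-1/2}$ | see below | $n^{-2/(d+1)}$ |

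*For the Euclidean norm with $d=3$, the order lies between $n^{-1/2}$ and $n^{-1/2}\log n$.*

We do not determine the order in this last case, although Theorem 1 shows that the test attains it.

**Pilot Example 1 continued.** Use the maximum norm and treat $s\in(0,1]$ as the parameter. The identified set always contains $s=1$, so the model is correctly specified under every $P$. Condition (1) holds at each $s\le1/4$, by inequality (7) below. By Corollary 1, when $d\ge2$, no confidence region valid under unrestricted selection approaches the identified set at rate $n^{-1/2}$ uniformly in $P$.

## Conclusion

Under the margin condition and unrestricted selection, one expected supremum determines the power available for testing an incomplete model, up to a factor that depends only on the margin. The statistic given by mass transportation duality attains that power without tuning. The optimality is of the worst-case kind, so other tests may do better against particular alternatives. We have not treated continuous covariates with an unknown distribution, or the cost of computing the critical value.

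## Appendix

### Conventions and standard facts

Images of Borel sets are analytic, and are measured by completion. Suprema over $\mathcal I$ are suprema of Borel functions over finite lists of outcomes, so they are universally measurable. Near-maximizers and couplings are chosen by the Jankov–von Neumann theorem, and are Borel outside null sets.

Fix in this way a map $\sigma_0:\mathcal U\to\mathcal Y$ with $u\in\Gamma(\sigma_0(u))$. For a finite list $A$, let $\sigma_A(u)$ be the first $y\in A$ with $u\in\Gamma(y)$, or $\sigma_0(u)$ if there is none. Then $\sigma_A$ maps $\Gamma(A)$ into $A$. We write $\sigma_\#\mu$ for the image of a measure $\mu$ under a map $\sigma$.

The sequence $W_\mu(X_1,\dots,X_m)$ is a supremum of martingales, one of which is zero. It is thus a non-negative submartingale, and $S_\mu$ is non-decreasing. Changing one argument changes $W_\mu$ by at most one, so its variance is at most $m/4$ and McDiarmid's inequality applies.

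We use two further results from Boucheron, Lugosi and Massart (2013, Chapters 6 and 13).

* **Sudakov's inequality.** If $N$ centred jointly Gaussian variables are at mutual $L^2$ distance at least $\delta$, their expected maximum is at least $c_S\,\delta\sqrt{\log N}$, with $c_S>0$ universal.
* **Self-bounding inequality.** For independent $X_i$ and any class of sets $C$, the variable $Z=\max_C\sum_i1_C(X_i)$ is self-bounding. Hence $\log\mathbb Ee^Z\le(e-1)\mathbb EZ$.

### Proofs

**Proof of Theorem 1.** Put $\ell=\log(1/(\alpha\beta))$.

*(a)* Under $\mathbb H_0$, $Y_i\in A$ implies $U_i\in\Gamma(A)$. So $nD(P_n)\le W_\nu(U_1,\dots,U_n)$, which gives the level. By McDiarmid's inequality,
$$c_n^\alpha/\sqrt n\le R_n+\sqrt{\log(1/\alpha)/(2n)}.$$
If $D(P)>r_n$, then $r_n<1$, and some $A$ satisfies $P(A)-\nu(\Gamma(A))>R_n+\sqrt{\ell/n}$. By Hoeffding's inequality, $P_n(A)\ge P(A)-\sqrt{\log(1/\beta)/(2n)}$ with probability at least $1-\beta$. The two square roots involving $\alpha$ and $\beta$ sum to at most $\sqrt{\ell/n}$, so the test rejects on this event.

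*(b)* Call $\varepsilon$ *undetectable* if no level $\alpha$ test has power at least $1-\beta$ against all $P$ with $D(P)\ge\varepsilon$.

*Step 1: the number $\varepsilon_1=(\kappa/5)\min\{1,\sqrt{\ell/n}\}$ is undetectable.* Take $A$ from part 2 of Assumption 1, and put $B=\Gamma(A)$ and $p=\nu(B)$. Let $\nu'$ give mass $p+\varepsilon_1$ to $B$, with the same conditional laws as $\nu$ on $B$ and on its complement. Then $P=(\sigma_A)_\#\nu$ is compatible, and $P'=(\sigma_A)_\#\nu'$ satisfies $D(P')\ge\varepsilon_1$.

Both Kullback–Leibler divergences between $P$ and $P'$ are bounded by the corresponding chi-squared divergences between $\nu$ and $\nu'$, and so by $4\varepsilon_1^2/\kappa$. For samples of size $n$, their sum is at most $4\ell/25$.

Suppose a test has level $\alpha$ and power at least $1-\beta$ against $P'$. By data processing,
$$n\,\mathrm{KL}(P'\|P)\ge\tfrac34\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).$$
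Symmetrically, $n\,\mathrm{KL}(P\|P')\ge\frac14\log(1/\beta)$. The sum is then at least $\ell/4$, a contradiction.

*Step 2: if $R_n\ge128C_0\kappa^{-2}n^{-1/2}$, then $t\kappa R_n/20$ is undetectable, with $t$ as in Theorem 2.* Let $V_1,\dots,V_K$ be the partition in Assumption 1, so that $K\le1/\kappa$. Put $\mu_k=\nu(\cdot\mid V_k)$, and let $N_k$ be the number of latent draws in $V_k$. Splitting the sum in $W_\nu$ by cells and conditioning on the counts gives
$$nR_n\le\sum_k\Big[\mathbb E S_{\mu_k}(N_k)+\mathbb E\big(N_k-n\nu(V_k)\big)^+\Big]\le\sum_kS_{\mu_k}(n)+\tfrac12\sqrt{n/\kappa}.$$
The last term is at most $nR_n/2$. Hence some cell satisfies
$$S_{\mu_k}(n)\ge\kappa nR_n/2\ge64C_0\sqrt n/\kappa,$$
and Theorem 2 applies to it.

By (ii), a level $\alpha$ test rejects with probability at most $1/4+1/8$ under the mixture. If its power were at least $3/4$ whenever $D(P)\ge t\kappa R_n/20$, then by (i) it would reject with probability at least $21/32$. This is impossible.

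*Step 3.* If the condition of Step 2 fails, then $\varepsilon_1\ge\kappa/(5\sqrt n)\ge\kappa^3R_n/(640C_0)$. In either case, a universal multiple of $\kappa^4R_n$ is undetectable. So is $\varepsilon_1$, and the larger of the two is at least $c\kappa^4r_n$. ∎

**Proof of Corollary 1.** Rejecting when the region excludes $\theta$ is a level $\alpha$ test, to which Theorem 1(b) applies. If $\theta'\in\Theta_I(P)$, then $P(A)\le\nu_{\theta'}(\Gamma_{\theta'}(A))$ for all $A$. By (1), $D_\theta(P)\le\Lambda\|\theta'-\theta\|$. ∎

**Proof of Theorem 2.** Write $S=S_\mu(n)$. Let $P_0$ be the law in Definition 1, and put $\Delta(A)=\nu(\Gamma(A))-P_0(A)\ge0$. Define $\lambda$ by
$$\frac\lambda{1-\lambda}=\frac{tS}{4n}.\tag{2}$$
Since $S\le n$, we have $1-\lambda\ge4/5$. Since $t\le\kappa\le\nu(V)$, the measure $\nu-t\mu$ is non-negative.

*Step 1: the random law.* Let $X=(X_1,\dots,X_n)$ be i.i.d. with law $\mu$. For $J\subseteq\{1,\dots,n\}$, write $W(J)$ for $W_\mu$ evaluated at $(X_l)_{l\in J}$, and write $W=W(\{1,\dots,n\})$. Choose a finite set $A^*=A^*(X)$ whose image $B^*$ attains the supremum $W$ to within $S/8$. With $\sigma=\sigma_{A^*}$, set
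$$P=(1-\lambda)\Big[\sigma_\#(\nu-t\mu)+\frac tn\sum_{l=1}^n\delta_{\sigma(X_l)}\Big]+\lambda P_0 .$$
Because $\sigma$ maps $B^*$ into $A^*$,
$$D(P)\ge P(A^*)-\nu(B^*)\ge(1-\lambda)\frac tn\Big(W-\frac S8\Big)-\lambda=(1-\lambda)\frac tn\Big(W-\frac{3S}8\Big).$$
By Chebyshev's inequality, $\Pr(W<S/2)\le n/S^2\le1/8$. This proves (i).

*Step 2: removing the unvisited points restores compatibility.* For a set $J$ of size $j$, put
$$p_j=(1-\lambda)\,t\,\frac{n-j}n,\qquad Q_J=P-(1-\lambda)\frac tn\sum_{l\notin J}\delta_{\sigma(X_l)},\qquad \nu^{(j)}=\nu-p_j\mu .$$
Both $Q_J$ and $\nu^{(j)}$ are non-negative measures of mass $1-p_j$. For any Borel $A$, the relation $\sigma(u)\in A$ implies $u\in\Gamma(A)$. Therefore
$$Q_J(A)\le(1-\lambda)\Big[(\nu-t\mu)(\Gamma(A))+\frac tn\sum_{l\in J}1_{\Gamma(A)}(X_l)\Big]+\lambda\nu(\Gamma(A))-\lambda\Delta(A).$$
Subtracting $\nu^{(j)}(\Gamma(A))$ gives
$$Q_J(A)-\nu^{(j)}(\Gamma(A))\le(1-\lambda)\frac tn\sum_{l\in J}\big[1_{\Gamma(A)}(X_l)-\mu(\Gamma(A))\big]-\lambda\Delta(A).\tag{3}$$

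If $\Gamma(A)$ misses $V$, or if $\mu(\Gamma(A))=1$, the sum in (3) is at most zero. Otherwise $\Delta(A)\ge\kappa$ and the sum is at most $W(J)$.

Call $J$ *good* if $W(J)\le\kappa S/4$. By (2), when $J$ is good the right side of (3) is at most zero for every $A$. Proposition 1 then gives a coupling of $Q_J/(1-p_j)$ and $\nu^{(j)}/(1-p_j)$ under which $U\in\Gamma(Y)$ almost surely.

*Step 3: a law in $\mathbb H_0$.* Draw $X$ and start with $J=\varnothing$. For $i=1,\dots,n$, let $j=|J|$ and proceed as follows.

* With probability $p_j$, choose $l$ uniformly outside $J$, set $(Y_i,U_i)=(\sigma(X_l),X_l)$, and add $l$ to $J$. Call this a *visit*.
* Otherwise, if $J$ is good, draw $(Y_i,U_i)$ from the coupling of Step 2. If $J$ is not good, draw $U_i$ from $\nu^{(j)}/(1-p_j)$ and set $Y_i=\sigma(U_i)$. In both cases, call $U_i$ *fresh*.

In every case $U_i\in\Gamma(Y_i)$. We check that the $U_i$ are i.i.d.

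Let $E_i$ record the type of step $i$, together with the index $l$ or the fresh value. Given $X$ and the entire past, the law of $E_i$ depends only on the current set $J$, which is determined by $E_1,\dots,E_{i-1}$. Hence $(E_1,\dots,E_n)$ is independent of $X$. The visited indices are distinct, so given $(E_1,\dots,E_n)$ the visited points are i.i.d. with law $\mu$.

It follows that, given $E_1,\dots,E_{i-1}$ and $U_1,\dots,U_{i-1}$, the law of $U_i$ is $p_j\mu+\nu^{(j)}=\nu$. So the $U_i$ are i.i.d. with law $\nu$, and the law of $(Y_1,\dots,Y_n)$ belongs to $\mathbb H_0$.

*Step 4: comparison with the mixture.* Define $Y_i'=Y_i$, except at steps where $U_i$ is fresh and $J$ is not good. At those steps, draw $Y_i'$ from $Q_J/(1-p_j)$. Given $X$ and the past, the law of $Y_i'$ is
$$(1-\lambda)\frac tn\sum_{l\notin J}\delta_{\sigma(X_l)}+Q_J=P .$$
Thus $(Y'_1,\dots,Y'_n)$ has law $\mathbb E[P^{\otimes n}]$. It equals $(Y_1,\dots,Y_n)$ if $J$ is good throughout.

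Let $M$ be the total number of visits, so that $M\le n$ and $\mathbb EM\le tn$. Given $(E_1,\dots,E_n)$, the successive values of $W(J)$ form a non-negative submartingale with final mean $S_\mu(M)$. Doob's inequality, Theorem 3 and Jensen's inequality give
$$\Pr(J\text{ is ever not good})\le\frac{4\,\mathbb ES_\mu(M)}{\kappa S}\le\frac{4C_0}\kappa\Big(t^{1/3}+\frac1S\Big)\le\frac18 .$$
This proves (ii). ∎

**Proof of Theorem 3.** Assume $m\ge1$, and drop the subscript $\mu$. Put
$$L=\lfloor(n/m)^{1/3}\rfloor,\qquad T=S(n)+L,\qquad r=\frac{K_0LT}n,\qquad K_0=\frac{1000}{c_S^2}.$$
It suffices to show that $S(m)\le CT/L$ with $C$ universal.

For a finite class $\mathcal N\subseteq\mathcal I$, let $S_{\mathcal N}$ be defined like $S$, with the supremum restricted to $\mathcal N$. Let $w(\mathcal N)$ be the expected maximum of a centred Gaussian vector with the same covariance as $(1_B(X_1))_{B\in\mathcal N}$.

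*Step 1: a small net.* Call a family *separated* if $\mu(B\triangle B')>r$ for all distinct members. Consider a separated family $\mathcal N'$ whose members all have measure at most $1/2$, or all have measure greater than $1/2$. For distinct members,
$$\operatorname{Var}(1_B-1_{B'})=\mu(B\triangle B')-(\mu(B)-\mu(B'))^2\ge\tfrac12\mu(B\triangle B')>r/2 .$$
With $h=\log|\mathcal N'|$, Sudakov's inequality and Lemma 1 below give
$$\sqrt{500\,LTh}\le\sqrt n\,w(\mathcal N')\le7(T+h).$$
This is impossible for $h\in[T/L,2T]$, since $\sqrt{500}>21$.

As $T\ge1$, any larger family would contain a subfamily with $h$ in that interval. Hence $h<T/L$. A maximal separated family $\mathcal N$ is therefore finite, and
$$H:=\log|\mathcal N|\le T/L+\log2\le2T/L .$$

*Step 2: the process on the net.* Apply Lemma 1 at sample size $m$, and then in the reverse direction at sample size $n$. Since $m/n\le L^{-3}$ and $H\le2T/L$,
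$$S_{\mathcal N}(m)\le7\big(\sqrt m\,w(\mathcal N)+H\big)\le49\sqrt{m/n}\,(T+H)+7H\le161\,T/L.\tag{4}$$

*Step 3: the remainder.* For $B_0\in\mathcal N$, define
$$Z(B_0)=\max\Big\{\sum_{i=1}^m1_{B\setminus B_0}(X_i):\ B\in\mathcal I,\ \mu(B\triangle B_0)\le r\Big\}.$$
Take $L$ independent samples of size $m$. Let $B_1,\dots,B_L$ attain the corresponding maxima $Z_1,\dots,Z_L$.

The union $B_0\cup B_1\cup\dots\cup B_L$ belongs to $\mathcal I$, and its measure is at most $\mu(B_0)+Lr$. It contains every point of the pooled sample that lies in $B_0$, and at least $Z_1+\dots+Z_L$ other sample points. Taking expectations,
$$S(Lm)\ge L\,\mathbb EZ(B_0)-L^2mr .$$
Since $Lm\le n$, we have $S(Lm)\le T$. Hence
$$\mathbb EZ(B_0)\le T/L+Lmr\le(1+K_0)\,T/L .$$
Jensen's inequality and the self-bounding inequality now give
$$\mathbb E\max_{B_0\in\mathcal N}Z(B_0)\le\log\sum_{B_0\in\mathcal N}\mathbb Ee^{Z(B_0)}\le H+2(1+K_0)\,T/L.\tag{5}$$

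*Step 4: conclusion.* By maximality, each $B\in\mathcal I$ satisfies $\mu(B\triangle B_0)\le r$ for some $B_0\in\mathcal N$. Then
$$\sum_{i=1}^m\big(1_B(X_i)-\mu(B)\big)\le\sum_{i=1}^m\big(1_{B_0}(X_i)-\mu(B_0)\big)+Z(B_0)+mr .$$
Take suprema and expectations, and use (4), (5) and $mr\le K_0T/L^2$. This gives $S(m)\le CT/L$. ∎

**Lemma 1.** *Let $\mathcal N$ be a finite class of measurable sets, and let $H=\log|\mathcal N|$. For every $m\ge1$,*
$$S_{\mathcal N}(m)\le7\big(\sqrt m\,w(\mathcal N)+H\big)\qquad\text{and}\qquad\sqrt m\,w(\mathcal N)\le7\big(S_{\mathcal N}(m)+H\big).$$

**Proof of Lemma 1.** Let $\xi=(1_B(X_1)-\mu(B))_{B\in\mathcal N}$, and let $G$ be centred Gaussian with the same covariance. Put $\varphi(z)=\log\sum_Be^{z_B}$, so that $\max_Bz_B\le\varphi(z)\le\max_Bz_B+H$.

Fix $z$, and let $p_B=e^{z_B-\varphi(z)}$. For $\zeta\in\{\xi,G\}$, put $\tilde\zeta_B=\zeta_B-\sum_{B'}p_{B'}\zeta_{B'}$. The variance $v_B$ of $\tilde\zeta_B$ is the same in both cases, and $v_B\le1$. Also $|\tilde\xi_B|\le2$. With $\psi(x)=e^x-1-x\ge0$,
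$$\mathbb E\varphi(z+\tau\zeta)-\varphi(z)=\mathbb E\log\Big(1+\sum_Bp_B\,\psi(\tau\tilde\zeta_B)\Big).\tag{6}$$
Write $v=\sum_Bp_Bv_B$.

For $0\le\tau\le1/2$, we have $\mathbb E\psi(\tau\tilde\zeta_B)\le\tau^2v_B$. For $\xi$, this follows from $\psi(x)\le x^2$ on $[-1,1]$. For $G$, the expectation equals $e^{\tau^2v_B/2}-1$. So (6) is at most $v/49$ when $\tau=1/7$.

For a lower bound, use $\psi(x)\ge\frac13x^2\,1_{\{|x|\le1\}}$ and $\log(1+y)\ge y/2$ on $[0,1]$. In both cases $\mathbb E[\tilde\zeta_B^2\,1_{\{|\tilde\zeta_B|\le2\}}]\ge v_B/2$. So (6) is at least $v/48$ when $\tau=1/2$.

Consequently $\mathbb E\varphi(z+\zeta/7)\le\mathbb E\varphi(z+\zeta'/2)$ for all $z$ and all $\zeta,\zeta'\in\{\xi,G\}$. Replacing independent summands one at a time gives
$$\mathbb E\varphi\Big(\tfrac17\sum_{i=1}^m\zeta_i\Big)\le\mathbb E\varphi\Big(\tfrac12\sum_{i=1}^m\zeta_i'\Big).$$
The bounds on $\varphi$ yield both inequalities. ∎

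**Proof of Theorem 4.** By Theorem 1, $\rho_n\asymp R_n+n^{-1/2}$. Constants may now depend on $d$ and $s$. For $d=1$, each image is a union of boundedly many intervals, so $R_n=O(n^{-1/2})$. Let $d\ge2$.

*Upper bounds from entropy.* Lower layers of a cube are the subsets closed under decreasing any coordinate. Their $L^1$ bracketing entropy is $O(\varepsilon^{-(d-1)})$, and that of the convex subsets of a bounded set is $O(\varepsilon^{-(d-1)/2})$ (Bronshtein, 1976; Dudley, 1999, Sections 8.3 and 8.4).

Divide the outcomes into boundedly many groups, each within distance $s/2$ of a point $z$. Consider a union of balls of radius $s$ centred in one group.

* For the maximum norm, its trace on each orthant at $z$ is a reflected lower layer.
* For the Euclidean norm, inversion about $z$ maps its complement, with the point at infinity added, to an intersection of balls. This set is convex. The boundary of the union lies in the annulus $s/2\le\|u-z\|\le3s/2$, where the Jacobian of the inversion is bounded above and below.

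So $\mathcal I$ has bracketing entropy $O(\varepsilon^{-a})$, with $a=d-1$ and $a=(d-1)/2$ respectively. Apply Lemma 1 to the upper ends of the $\varepsilon$-brackets, and bound $w$ by Dudley's entropy integral:
$$R_n\le\varepsilon+\frac{C\varepsilon^{-a}}n+\frac C{\sqrt n}\int_0^1\max(x,\sqrt\varepsilon)^{-a}\,dx .$$
With $\varepsilon=n^{-1/(1+a)}$, the right side is of order $n^{-1/2}$ if $a<1$, of order $n^{-1/2}\log n$ if $a=1$, and of order $n^{-1/(1+a)}$ if $a>1$.

*Lower bounds from disjoint cells.* Suppose that the sets $C_i=\Gamma(y_i)\setminus\Gamma(A_0)$, $i\le k$, are disjoint and have a common measure $b\le1/(2n)$. Add to $A_0$ those $y_i$ for which $C_i$ contains a latent draw. Each $C_i$ does so with probability at least $3nb/4$, so
$$R_n\ge\sum_i\mathbb E(\nu_n(C_i)-b)^+\ge kb/4 .$$

For the maximum norm, use the outcomes $(s/q)v$, where $q$ is a large integer and $v$ is a vector of non-negative integers. Let $A_0$ consist of those with $\sum_jv_j<q$. Let the $y_i$ be those with $\sum_jv_j=q$ and all $v_j\ge1$. The $C_i$ are disjoint cubes of side $s/q$, and $k\asymp q^{d-1}$. Taking $q\asymp n^{1/d}$ gives $R_n\ge cn^{-1/d}$.

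For the Euclidean norm, let $A_0$ be the ball of radius $s/2$ about the centre $o$ of the cube. Let $y_i=o+(s/2+h)e_i$, with $e_i$ a unit vector and $h$ small. Then $C_i$ is a cap of height $h$ and angular radius of order $\sqrt h$ over the ball $\Gamma(A_0)$. Thus $b\asymp h^{(d+1)/2}$, and one can place $k\asymp h^{-(d-1)/2}$ disjoint caps. Taking $h\asymp n^{-2/(d+1)}$ gives $R_n\ge cn^{-2/(d+1)}$.

*The maximum norm in the plane.* In any dimension, and for all $A$ and $\varepsilon>0$,
$$\nu(\Gamma_{s+\varepsilon}(A))\le\nu(\Gamma_s(A))+2d\varepsilon/s.\tag{7}$$
To see this, widen the boxes one coordinate at a time. A line parallel to that axis meets their union in at most $1/s$ intervals, and each interval grows by at most $2\varepsilon$.

For $d=2$, the laws $\nu_n$ and $\nu$ can be coupled with a maximal displacement $\varepsilon_n$ such that $\mathbb E\varepsilon_n=O(n^{-1/2}(\log n)^{3/4})$ (Leighton and Shor, 1989; Talagrand, 2014, Chapter 4). Since $\nu_n(\Gamma_s(A))\le\nu(\Gamma_{s+\varepsilon_n}(A))$, inequality (7) gives the upper bound.

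For the lower bound, we use the up-right matching theorem of Shor (1986) in its dual form. For $m$ uniform points in a square, the expected largest excess of points over their mean number, among lower layers, is at least $c\sqrt m(\log m)^{3/4}$.

The images of finite subsets of $[0,s]^2$ trace every finitely generated lower layer on the square $Q=[s,2s]^2$. Choose such an image with the largest excess in $Q$, using only the $N$ latent draws that fall in $Q$. Recentring inside $Q$ changes the excess by at most $|N-ns^2|$. Given the draws in $Q$, the expected excess outside $Q$ is also at most $|N-ns^2|$ in absolute value. Hence
$$nR_n\ge c\sqrt n(\log n)^{3/4}-C\sqrt n,$$
which completes the proof. ∎
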